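\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{defn}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{Matrix-Free Hessian Accumulation\\ with the Fewest Second-Order Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an acyclic network of elemental functions whose derivatives are
accessible only through tangent and adjoint calls. We determine how many
second-order calls its Hessian requires, for generic dense elementals and in
exact arithmetic. Let $b$ and $a$ be the sizes of minimum cuts that separate an
elemental from the inputs and from the outputs. This elemental must be called
$\lceil \min(a,b)(b+1)/2\rceil$ times, or $b$ times if $\min(a,b)=1$, even by
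adaptive randomized algorithms. A single algorithm meets the bound at all
elementals simultaneously, with at most $b$ additional first-order calls each.
For chains no additional calls are needed. We prove corresponding results for
derivatives of every order $d\ge2$. They rest on seeds that reduce the customary
number of adjoint calls for a function of $n$ variables by the factor
$nd/(n+d-1)$, up to rounding. The Hessian of a scalar function is the only
exception. Arithmetic between calls is not charged.
\end{abstract}

\section{Motivation and Introduction}\label{sec:intro}

Naumann and Burela \cite{NB} use dynamic programming to accumulate the Hessian of
a chain
\begin{equation}\label{eq:chain}
F=F_q\circ\cdots\circ F_1,\qquad F_j:\R^{n_{j-1}}\to\R^{n_j},
\end{equation}
from given elemental Jacobians and Hessians. They point out that these tensors
are often unavailable for complex elementals, and they ask for a matrix-free
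formulation. In that setting one runs tangent and adjoint versions of the $F_j$
generated by Algorithmic Differentiation (AD) \cite{GW}. For expensive
elementals these runs dominate the cost. We minimize their number over all
algorithms, for derivatives of any order $d\ge 2$, and we allow arbitrary acyclic
data flow.

\paragraph*{Networks} A \emph{network} consists of scalar variables and smooth
elementals $F_1,\dots,F_q$. Each elemental reads some variables, its
\emph{arguments}, and writes others, its \emph{results}. Every variable is either
an input or a result of exactly one elemental. Some variables are outputs. The
directed graph on variables and elementals is acyclic, and every elemental lies
on a path from an input to an output. The network computes a function $F$. After
translations we may assume that all variables vanish at the point of interest.

Let $B_j$ be a smallest set of variables meeting every path from the inputs to
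$F_j$. Let $A_j$ be a smallest set of variables meeting every path from $F_j$ to
the outputs. Both are found by maximum flow. We set $b_j=|B_j|$ and $a_j=|A_j|$.
For Equation~\eqref{eq:chain},
\[
b_j=\min(n_0,\dots,n_{j-1}),\qquad a_j=\min(n_j,\dots,n_q).
\]
Let $R_j$ be the Jacobian of the arguments of $F_j$ with respect to the inputs,
and let $L_j$ be the Jacobian of the outputs with respect to the results of
$F_j$. The elementals are \emph{nondegenerate} if $\rank R_j=b_j$ and
$\rank L_j=a_j$ for all $j$. This holds for all elemental Jacobians outside a
proper algebraic subset. Indeed, the cuts bound the ranks from above. Each bound
is attained by taking the variable-disjoint paths from Menger's theorem and
setting the partial derivatives to one along them and to zero elsewhere. The
elementals are \emph{dense}: no relations among their derivatives are known in
advance, except symmetry.

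\paragraph*{Calls} Let
$\HH_k=\R[\epsilon_1,\dots,\epsilon_k]/(\epsilon_1^2,\dots,\epsilon_k^2)$. A
smooth $G:\R^n\to\R^m$ extends by Taylor expansion to vectors $X\in\HH_k^n$ with
real part zero. Nested AD provides two kinds of \emph{calls of order $d$}.
\begin{itemize}
\item A \emph{tangent call} maps $X\in\HH_d^n$ to $G(X)$.
\item An \emph{adjoint call} has a forward section, which maps
$X\in\HH_{d-1}^n$ to $G(X)$, and one reverse section, which maps
$\bar Y\in\HH_{d-1}^m$ to $G'(X)^T\bar Y$. Other calls may take place between the
two sections.
\end{itemize}
A call to a composition consists of one call to each factor. Let $u_i$ be the
coefficient of $\epsilon_i$ in $X$, and let $w$ be the real part of $\bar Y$. The
derivative $G^{(d)}$ at the origin enters the two kinds of calls only through
\begin{equation}\label{eq:top}
G^{(d)}(u_1,\dots,u_d)\in\R^m
\quad\text{and}\quad
w^TG^{(d)}(u_1,\dots,u_{d-1},\cdot)\in\R^n ,
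\end{equation}
respectively. We call the Taylor polynomial of degree $d$ the \emph{$d$-jet}, and
we set
\[
N(n,d)=\binom{n+d-1}{d}.
\]
With unit vectors for the $u_i$ and $w$, the $d$-jet of $G$ takes $N(n,d)$ tangent
calls or $mN(n,d-1)$ adjoint calls. For Hessians these are the familiar counts
$n(n+1)/2$ and $mn$.

\begin{defn}[{\sc Matrix-Free Accumulation}]
Given the graph of a network and $d\ge2$, compute $F^{(d)}$ exactly from calls of
order at most $d$ to the elementals. A call of order $d$ to $F_j$ costs $c_j>0$,
and a call of lower order costs between $0$ and $c_j$. Real arithmetic between
calls is exact and free. Minimize the total cost.
\end{defn}

The answer is expressed in terms of
\[
T_d(a,b)=
\begin{cases}
b&\text{if } d=2\text{ and }\min(a,b)=1,\\[2pt]
\left\lceil \dfrac{\min(a,b)}{b}\,N(b,d)\right\rceil&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:net}
Consider a network with nondegenerate elementals, and let $d\ge2$.
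\begin{enumerate}
\item[(i)] Every correct deterministic algorithm makes at least $T_d(a_j,b_j)$
calls of order $d$ to each $F_j$. After a Gaussian perturbation of the
$F_j^{(d)}$, every adaptive randomized algorithm almost surely either makes that
many calls or returns a wrong result.
\item[(ii)] There is an algorithm that makes, for all $j$ simultaneously, exactly
$T_d(a_j,b_j)$ calls of order $d$ to $F_j$, and besides them at most
$N(b_j,d-1)$ tangent calls of order $d-1$. For $d=2$ the additional calls occur
only if $a_j>b_j$.
\end{enumerate}
\end{theorem}

Thus the number of calls of order $d$ is determined exactly. Let
$\mu=\min_j\min(a_j,b_j)$. Since $N(b,d-1)\le dN(b,d)/b$, the total cost in (ii)
is within a factor $1+d/\mu$ of the optimum. For Hessians the factor is at most
$1+2/(\mu+1)$. For chains the gap closes.

\begin{theorem}\label{thm:chain}
For the chain in Equation~\eqref{eq:chain} and $d\ge2$, the optimal worst-case
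cost of {\sc Matrix-Free Accumulation} is
\[
\sum_{j=1}^q c_j\,T_d(a_j,b_j).
\]
It is attained, without any nondegeneracy assumption, by a schedule that does
not depend on the $c_j$.
\end{theorem}

Unit vectors do not achieve these counts even for a single elemental. Both
algorithms need better seeds.

\begin{theorem}\label{thm:seed}
Let $d\ge2$ and $(m,d)\neq(1,2)$. The $d$-jet of any smooth $G:\R^n\to\R^m$ is
determined by $\lceil mN(n,d)/n\rceil$ adjoint calls of order $d$ that do not
depend on $G$. For $d=2$ these $\lceil m(n+1)/2\rceil$ calls are explicit, and
the Hessian is recovered from them in $O(mn^2)$ operations.
\end{theorem}

An adjoint call yields $n$ equations for the $mN(n,d)$ entries of $G^{(d)}$.
Apart from rounding, none of these equations is wasted.

\paragraph*{Example} Let $G:\R^n\to\R^2$ have component Hessians $H$ and $K$. For
$i=1,\dots,n$ call the second-order adjoint with $u=e_i$ and $w=(1,i)^T$. It
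returns column $i$ of $H+iK$. For $i\ne l$, symmetry gives both $H_{il}+iK_{il}$
and $H_{il}+lK_{il}$, so all off-diagonal entries are known. One more call with
$u=(1,\dots,1)^T$ and $w=(0,1)^T$ returns the row sums of $K$. This gives the
diagonal of $K$ and then that of $H$. Two Hessians have taken $n+1$ calls instead
of $2n$.

\medskip
Matrix-free chains have been studied at first order by dynamic programming, in a
model that also charges for matrix products \cite{N20,N24}. Minimizing scalar
operations is NP-hard for dependent entries \cite{N08,NB}, and for independent
entries under vertex elimination \cite{BCDMS}. The use of narrow interfaces
\cite{HBSC} and the relation between Jacobian ranks and cuts \cite{GW} are
established ideas in AD. So are symmetric substitution \cite{PT}, Vandermonde
seeds \cite{NR} and interpolation of derivative tensors \cite{GUW}.

For $m=1$ and $d\ge3$, Theorem~\ref{thm:seed} follows from the
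Alexander--Hirschowitz theorem \cite{AH,BO} in all but four cases, which we
settle separately. Hochster and Laksov \cite{HL} proved the analogous spanning
statement for general forms, whereas a call can supply only a product of linear
factors. The contributions here are the seeds for vector functions, the
treatment of the four cases, and schedules that meet all lower bounds at once.

Section~\ref{sec:seed} proves Theorem~\ref{thm:seed}. Section~\ref{sec:sched}
gives the algorithms for Theorems~\ref{thm:net} and~\ref{thm:chain}. Examples and
open questions follow in Sections~\ref{sec:cs} and~\ref{sec:concl}. The appendix
contains the lower bound (Section~\ref{app:lb}) and the four exceptional cases
(Section~\ref{app:exc}).

\section{Seeding}\label{sec:seed}

Let $V=\R^n$ and let $S_d$ be its $d$-th symmetric power, of dimension
$N=N(n,d)$. We regard a symmetric $d$-linear map $D:V^d\to\R^m$ as a linear map
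on $S_d$. A \emph{seed} is a pair $(w,f)$ with $w\in\R^m$ and
$f=u_1\cdots u_{d-1}$ a product of vectors. It stands for the adjoint call with
$X=\sum_i\epsilon_iu_i$ and $\bar Y=w$. It \emph{annihilates} $D$ if $w^TD(fv)=0$
for all $v\in V$.

A family of seeds is \emph{complete} if only $D=0$ is annihilated by all of them.
A complete family determines $G^{(d)}$. Completeness is a maximal rank condition,
so if one family of a given size is complete, then almost all are.

\begin{lemma}\label{lem:lower}
The calls of a complete family determine the whole $d$-jet of $G$. Their vectors
$w$ span $\R^m$.
\end{lemma}
\begin{proof}
For $1\le e<d$ each call also returns $w^TG^{(e)}$ contracted with any $e-1$ of
its $u_i$. Suppose all these contractions vanish for a symmetric $e$-linear map
$D$. Let $\hat D$ be the symmetrized product of $D$ with $d-e$ copies of a nonzero
linear form. In every term of $w^T\hat D(u_1,\dots,u_{d-1},v)$, the map $D$
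receives at least $e-1$ of the $u_i$. So every seed annihilates $\hat D$, whence
$\hat D=0$ and $D=0$. The case $e=1$ gives the second claim.
\end{proof}

\subsection{Explicit Seeds}

The first construction uses the interpolation basis of Chung and Yao \cite{CY}.

\begin{lemma}\label{lem:star}
For $m=d$ there is a complete family of $dN/n$ seeds.
\end{lemma}
\begin{proof}
Choose $u_1,\dots,u_{n+d-1}\in V$ such that any $n$ of them are independent, and
write $u_J=\prod_{i\in J}u_i$. For $|J|=d$ let $\xi_J\ne0$ be a linear form that
vanishes on the $n-1$ vectors outside $J$. For $|J'|=d$ the product
$\prod_{i\in J'}\xi_J(u_i)$ is nonzero exactly if $J'=J$. Hence the $N$ products
$u_J$ form a basis of $S_d$.

For each set $I$ of size $d-1$ take the seed $(w_I,u_I)$ with
$w_I=(1,\theta_I,\dots,\theta_I^{d-1})^T$, where the $\theta_I$ are distinct.
There are $\binom{n+d-1}{d-1}=dN/n$ seeds. If they annihilate $D$, then $D(u_J)$
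is orthogonal to the $d$ independent vectors $w_I$ with $I\subset J$. So $D=0$.
\end{proof}

\begin{lemma}\label{lem:three}
For $d=2$ and $m=3$ there is a complete family of $\lceil3(n+1)/2\rceil$ seeds.
\end{lemma}
\begin{proof}
Let $u_i=e_i$ for $i\le n$ and $u_{n+1}=-\sum_ie_i$. Group these vectors into
pairs, leaving one vector $u^\circ$ over if $n$ is even. A pair $\{u,u'\}$ receives
three seeds with directions $u$, $u'$ and $u-u'$. Their weights have the form
$w(\theta)=(1,\theta,\theta^3)^T$, with a different $\theta>0$ for each seed of
the family. The vector $u^\circ$ receives two seeds with weights $e_1$ and $e_2$.
The count is as stated.

By Descartes' rule of signs, any three of the $w(\theta)$ are independent. Also,
no nonzero quadratic form vanishes on six of them, because its six monomials
become distinct powers of $\theta$.

Let $D$ be annihilated by all seeds. For two different pairs $\{u,u'\}$ and
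$\{v,v'\}$ consider
\[
M(w)=\begin{pmatrix}w^TD(uv)&w^TD(uv')\\ w^TD(u'v)&w^TD(u'v')\end{pmatrix}.
\]
At the three weights of the first pair it has the left null vectors $(1,0)$,
$(0,1)$ and $(1,-1)$, respectively. At those of the second pair it has the same
right null vectors. So $\det M(w)$ vanishes identically. A linear space of
matrices of rank at most one has a common row space or a common column space.

Suppose $M\ne0$. By symmetry let $M(w)=\ell(w)z^T$ with $\ell$ linear and $z\ne0$.
At most one of the three null vectors is orthogonal to $z$, so $\ell$ vanishes at
two weights of the second pair. Hence $\ell(w)=\lambda(w)y$, where $y\ne0$ and the
linear form $\lambda$ vanishes at these two weights. The same argument on the
left shows that $\lambda$ also vanishes at two weights of the first pair. So
$\lambda=0$, a contradiction. Thus $M=0$.

The seeds of $u^\circ$ force the first two components of $D(u^\circ v)$ to vanish
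for all $v$. For paired $u_i$, the seed with direction $u_i$ has a nonzero third
weight, so $D(u^\circ u_i)=0$.

Finally let $h=D(uu')$ for a pair. From $\sum_iu_i=0$ we get $D(u^2)=D(u'^2)=-h$,
and therefore $D((u-u')u')=2h$. So $h$ is orthogonal to the three weights of the
pair, and $h=0$. All $D(u_iu_l)$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seed} for $d=2$]
Split the outputs into groups of two, with one group of three if $m$ is odd.
Apply Lemmas~\ref{lem:star} and~\ref{lem:three}, using the vectors $u_i$ of the
latter in both. This takes $\lceil m(n+1)/2\rceil$ seeds. For each group, the
proofs recover the Hessians from $O(n^2)$ linear systems of bounded size and
$O(n)$ sums of length $O(n)$. Lemma~\ref{lem:lower} gives the Jacobian.
\end{proof}

\subsection{Arbitrary Order}

We use the following form of the Alexander--Hirschowitz theorem \cite{AH,BO}. For
$d\ge3$ and general $u_1,\dots,u_t\in V$,
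\begin{equation}\label{eq:AH}
\dim\sum_{s=1}^t u_s^{d-1}V=\min(nt,N),
\end{equation}
unless $(n,d,t)$ is $(3,4,5)$, $(4,4,9)$, $(5,4,14)$ or $(5,3,7)$. In these four
cases the dimension is $N-1$. The statement passes from complex to real points
because the latter are Zariski dense.

Write $N=nk+r$ with $1\le r\le n$. All four exceptions have $t=k+1$.

\begin{lemma}\label{lem:scalar}
For $d\ge3$ there are products $f_1,\dots,f_{k+1}$ of $d-1$ vectors such that
$E=\sum_{s\le k}f_sV$ has dimension $nk$ and $E+f_{k+1}V=S_d$. If $r<n$, one can
take $f_{k+1}=u^{d-1}$ with $u^d\notin E$.
\end{lemma}
\begin{proof}
Outside the four exceptions take general powers and apply
Equation~\eqref{eq:AH} with $t=k$ and $t=k+1$. Section~\ref{app:exc} supplies the
products for the exceptions, with $f_{k+1}$ a power when $r<n$. The $d$-th powers
span $S_d\ne E$, so a small change of $u$ ensures $u^d\notin E$.
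\end{proof}

Treating each output separately would waste $n-r$ equations per output. We avoid
this by sharing the last seed among the outputs.

\begin{proof}[Proof of Theorem~\ref{thm:seed} for $d\ge3$]
If $r=n$, apply Lemma~\ref{lem:scalar} to each output. Let $r<n$. The space
$Z=\{v:u^{d-1}v\in E\}$ has dimension $n-r$ and does not contain $u$. The group
$GL(V)$ acts transitively on pairs $(u,Z)$ with these two properties. So we may
prescribe this pair in Lemma~\ref{lem:scalar}.

Let $I_1,\dots,I_m$ be successive runs of $r$ indices in the cyclic order on
$\{1,\dots,n\}$. Each index lies in at most $t=\lceil mr/n\rceil$ runs. For
output $l$ prescribe
\[
u=(1,\dots,1)^T,\qquad Z_l=\operatorname{span}\{e_i:i\notin I_l\},
\]
and obtain $f_{l,1},\dots,f_{l,k}$ and $E_l$. Take the $mk$ seeds $(e_l,f_{l,s})$
and the $t$ seeds
\[
\bigl((1^s,2^s,\dots,m^s)^T,\;u^{d-1}\bigr),\qquad s=0,\dots,t-1.
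\]
Their total number is $mk+t=\lceil mN/n\rceil$.

Suppose they annihilate $D=(D_1,\dots,D_m)$. Then $D_l$ vanishes on $E_l$, so
$D_l(u^{d-1}e_i)=0$ for $i\notin I_l$. For each $i$ the shared seeds give
\[
\sum_{l:\,i\in I_l} l^s\,D_l(u^{d-1}e_i)=0,\qquad s=0,\dots,t-1.
\]
This Vandermonde system has at most $t$ unknowns, so all of them vanish. Hence
$D_l$ vanishes on $E_l+u^{d-1}V=S_d$. The family is complete, and
Lemma~\ref{lem:lower} applies.
\end{proof}

For $d\ge3$ this construction leaves a large linear system to be solved. Slightly
more calls make the recovery cheap.

\begin{prop}\label{prop:fast}
Fix $d\ge3$ and $\eta>0$. For large $n$ there is a complete family of at most
$(1+\eta)mN/n$ seeds from which $G^{(d)}$ is recovered in $O(mn^d)$ operations.
\end{prop}
\begin{proof}
It suffices to treat $m=1$. By \cite{AOP} and Terracini's lemma, the tangent
spaces to the variety of rank-one tensors in $(\R^\beta)^{\otimes d}$ at
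\[
t=\left\lfloor\frac{\beta^d}{d(\beta-1)+1}\right\rfloor+\beta
\]
general points span the whole space. Split the coordinates into blocks of
constant size $\beta$, padding if necessary. In each block $P$ choose general
vectors $y_{P,1},\dots,y_{P,t}$.

For every set of $d-1$ blocks and every $s\le t$, use the product of their
vectors $y_{P,s}$ as a seed. On distinct blocks $P_1,\dots,P_d$ these seeds
evaluate $G^{(d)}$ on the tangent spaces at the points
$y_{P_1,s}\otimes\dots\otimes y_{P_d,s}$. So this part of $G^{(d)}$ follows from a
system of bounded size. Entries with two indices in one block are read off from
$O(n^{d-2})$ products of unit vectors. The total number of seeds is
$(1+O(1/\beta))n^{d-1}/d!+O(n^{d-2})$. Choose $\beta$ large.
\end{proof}

\section{Scheduling}\label{sec:sched}

Section~\ref{sec:seed} yields the $d$-jet of a map $\R^b\to\R^a$ from $T_d(a,b)$
adjoint calls if $a\le b$. For scalar Hessians we use $b$ unit directions. If
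$a\ge b$, then $T_d(a,b)=N(b,d)$ tangent calls suffice.

\subsection{Chains}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
The lower bound is Theorem~\ref{thm:net}(i). For the upper bound write
$F_{[i,j)}=F_i\circ\dots\circ F_{j+1}$ as in \cite{NB}. Let
$0=k_0<k_1<\dots<k_r=k$ be the positions at which $n_0,n_1,\dots,n_q$ reaches a new
strict minimum. Then $n_k=\mu$.

For $j>k$ we have $b_j=\mu\le a_j$. Compute the $d$-jet of $F_{[q,k)}$ with
$N(\mu,d)$ tangent calls. This calls each such $F_j$ exactly $T_d(a_j,b_j)$ times.

Next compute the $d$-jets $P_i$ of $F_{[k,k_i)}$ for $i=r-1,\dots,0$, starting from
the identity $P_r$. The polynomial $P_i$ is the $d$-jet of
\[
P_{i+1}\circ F_{[k_{i+1},k_i)}:\R^{n_{k_i}}\to\R^{\mu},
\]
so it takes $T_d(\mu,n_{k_i})$ adjoint calls to this map. As $P_{i+1}$ is known,
each of them makes one call to every $F_j$ with $k_i<j\le k_{i+1}$ and no others.
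These $j$ have $a_j=\mu$ and $b_j=n_{k_i}$. Finally compose the jet of $F_{[q,k)}$
with $P_0$.
\end{proof}

\subsection{Networks}

Call an index $j$ \emph{reverse} if $a_j\le b_j$ and \emph{forward} otherwise.
The seeds for a reverse elemental must be adapted to the row space of $L_j$. An
ordinary adjoint sweep would find this space. However, it would make $a_k$ calls
to each forward $F_k$, and $a_k$ is not bounded in terms of $b_k$. We show that
these calls can be omitted.

We begin with tangent propagation. Let $p_j(x)$ be the vector of arguments of
$F_j$ as a function of the inputs. Choose $b_j$ inputs whose columns in $R_j$ are
independent. Let $\phi_j$ be the restriction of $p_j$ to these inputs, with the
others set to zero.

\begin{lemma}\label{lem:sweep}
Suppose $\rank R_j=b_j$ for all $j$. Then $p_j=\phi_j\circ\psi_j$ near the origin
for a smooth $\psi_j$ with $\psi_j(0)=0$. For $e\ge1$, the $e$-jets of all
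variables can be computed with $N(b_j,e)$ tangent calls of order $e$ to each
$F_j$.
\end{lemma}
\begin{proof}
The map $p_j$ factors through the map $\pi$ from the inputs to the variables in
$B_j$. The restriction $\pi_0$ of $\pi$ to the chosen inputs has rank $b_j$ and is
therefore locally invertible. Put $\psi_j=\pi_0^{-1}\circ\pi$. If $\Lambda$ is a
left inverse of $\phi_j'(0)$, then $\psi_j=(\Lambda\phi_j)^{-1}\circ\Lambda p_j$.
So the $e$-jet of $p_j$ determines those of $\phi_j$ and $\psi_j$.

Visit the elementals in topological order. Obtain the $e$-jet of $F_j\circ\phi_j$
from $N(b_j,e)$ tangent calls, and compose it with that of $\psi_j$.
\end{proof}

The next lemma concerns linear networks on the same graph, in which derivatives
are sums over paths of products of matrix entries. Suppose a set $C$ of variables
meets all paths from some perturbed variables to a set $Y$. Splitting each path
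at its last variable in $C$ gives
\begin{equation}\label{eq:cut}
(\text{change of }Y)=U\cdot(\text{change of }C),
\end{equation}
where the matrix $U$ depends only on $C$, $Y$ and the linear network.

\begin{lemma}\label{lem:kernel}
Let the elementals be nondegenerate. Let matrices $J_j$ satisfy $J_jR_j=F_j'R_j$
for all $j$, and $L_jJ_j=L_jF_j'$ for all reverse $j$. In the linear network with
the matrices $J_j$, let $W_i$ be the derivative of the variables in $A_i$ with
respect to the results of elemental $i$. Then $\ker W_i=\ker L_i$ for every
reverse $i$.
\end{lemma}
\begin{proof}
First replace $F_j'$ by $J_j$ for all reverse $j$. Induction in topological order
shows that no $R_j$ changes. Induction in the opposite order shows that no $L_j$
changes. By Equation~\eqref{eq:cut}, $L_i$ factors through $W_i$. Since $W_i$ has
$a_i$ rows and $\rank L_i=a_i$, the two kernels agree in this network.

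Now replace $F_k'$ by $J_k$ for one forward $k$ at a time. Again no $R_j$ changes.
We show that $\ker W_i$ does not change either.

Suppose that $A_i$ meets every path from $i$ to $k$. Consider a perturbation of
the results of $i$ that leaves $A_i$ unchanged, before or after the replacement.
By Equation~\eqref{eq:cut} it leaves the arguments of $k$ unchanged. It therefore
propagates identically in both networks, and the kernels agree.

Otherwise some path from $i$ to $k$ avoids $A_i$. Then $A_i$ meets every path from
$k$ to the outputs, and so
\[
b_k<a_k\le a_i\le b_i .
\]
It follows that $B_k$ meets every path from $i$ to $k$. If it missed one, it
would meet every path from the inputs to $i$, giving $b_i\le b_k$.

Let $U$ be the matrix in Equation~\eqref{eq:cut} for the cut $B_k$ and the
arguments of $k$. It has $b_k$ columns and its range contains that of $R_k$, so
$\range U=\range R_k$. Hence any perturbation of the results of $i$ changes the
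arguments of $k$ by a vector in $\range R_k$. There $J_k$ and $F_k'$ agree, so
$W_i$ is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}(ii)]
We write $O_e$ for terms of order at least $e$ at the origin. The algorithm has
three phases.

\emph{Phase 1.} Apply Lemma~\ref{lem:sweep} with $e=d-1$. This yields all $R_j$
and $F_j'R_j$, the $(d-1)$-jets $\hat\phi_j$ of the $\phi_j$, and the $(d-1)$-jets
of the $F_j\circ\hat\phi_j$. For each forward $k$ choose any matrix $J_k$ with
$J_kR_k=F_k'R_k$.

\emph{Phase 2.} Visit the reverse indices $i$ in reverse topological order.
Compute $W_i$ from the matrices $J_j$ already chosen. It depends only on
elementals downstream of $i$, so Lemma~\ref{lem:kernel} gives
$\ker W_i=\ker L_i$. Obtain the $d$-jet of
\[
W_iF_i\circ\hat\phi_i:\R^{b_i}\to\R^{a_i}
\]
from $T_d(a_i,b_i)$ adjoint calls to $F_i$. Their reverse sections also return
$w^TW_iF_i'$ for vectors $w$ that span $\R^{a_i}$, so $W_iF_i'$ is known. Choose a
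polynomial map $\tilde F_i$ of degree at most $d$ such that
$\Delta_i=\tilde F_i-F_i$ satisfies
\begin{equation}\label{eq:sur}
\Delta_i\circ\hat\phi_i=O_d,\qquad
W_i\Delta_i\circ\hat\phi_i=O_{d+1},\qquad
W_i\Delta_i'(0)=0 .
\end{equation}
These are linear equations for $\tilde F_i$ with known right-hand sides, and the
$d$-jet of $F_i$ solves them. Put $J_i=\tilde F_i'(0)$. Since $d\ge2$, the first
and third conditions give the two hypotheses on $J_i$ in Lemma~\ref{lem:kernel}.

\emph{Phase 3.} Replace every reverse $F_i$ by $\tilde F_i$ and keep the original
forward elementals. Apply Lemma~\ref{lem:sweep} to this network with $e=d$. Only
the forward $F_k$ are called, each $N(b_k,d)=T_d(a_k,b_k)$ times.

To justify Phase 3, make the replacements one at a time. We claim that each
preserves the $(d-1)$-jets of all variables, all $L_j$, and the $d$-jet of the
outputs. By induction Lemma~\ref{lem:sweep} applies to the current network. So
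$p_i=\phi_i\circ\psi_i$ there, with $\phi_i=\hat\phi_i+O_d$. Taylor expansion gives
\[
\Delta_i\circ\phi_i=\Delta_i\circ\hat\phi_i+\Delta_i'(0)(\phi_i-\hat\phi_i)+O_{d+1}.
\]
By Equation~\eqref{eq:sur}, the change $\delta=\Delta_i\circ p_i$ of the results
of $i$ satisfies $\delta=O_d$ and $W_i\delta=O_{d+1}$. Every variable therefore
changes by $O_d$. The outputs change by $L_i\delta+O_{d+1}$, which is $O_{d+1}$
because $\ker W_i=\ker L_i$. Finally $L_i\Delta_i'(0)=0$ preserves all $L_j$. This
proves the claim, and Phase 3 returns $F^{(d)}$.

For $d=2$ and reverse $i$, the forward sections of the calls in Phase 2 need only
$\hat\phi_i$, and their directions span $\R^{b_i}$. Running them during Phase 1
makes the tangent calls to $F_i$ unnecessary.
\end{proof}

For fixed $d$ and given seeds, the work between calls consists of flow
computations, linear algebra and operations on $d$-jets. It takes a number of
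operations polynomial in the size of the network, independently of the $c_j$.

\section{Case Studies}\label{sec:cs}

The numbers in this section are call counts obtained from the formulas. They are
not timings. Table~\ref{tab:counts} shows the effect of Theorem~\ref{thm:seed} on
a single function.

\begin{table}[ht]
\centering
\caption{Calls of order $d$ for $G:\R^n\to\R^m$}\label{tab:counts}
\begin{tabular}{|ccc|rrr|}
\hline
$d$&$m$&$n$&unit tangents&unit adjoints&optimum\\
\hline
2&2&80&3,240&160&81\\
2&32&80&3,240&2,560&1,296\\
3&1&80&88,560&3,240&1,107\\
4&1&20&8,855&1,540&443\\
6&1&10&5,005&2,002&501\\
\hline
\end{tabular}
\end{table}

The LIBOR surrogate in \cite{NB} is a chain with dimensions
\[
80,\ 32,\ 65,\ 64,\ 55,\ 46,\ 49,\ 49,\ 53,\ 62,\ 48,\ 80 .
\]
Regard its layers as dense elementals. Second-order tangent mode makes
$11\cdot3{,}240=35{,}640$ elemental calls if it exploits symmetry.
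Theorem~\ref{thm:chain} gives $1{,}296$ adjoint calls to $F_1$ and $528$ tangent
calls to each other layer, for a total of $6{,}576$. None of the eleven counts
can be lowered.

For an example with a bypass, let $n\ge3$ and
\[
F(x)=F_3\bigl(F_2(F_1(x)),x\bigr)
\]
with $F_1:\R^n\to\R^2$, $F_2:\R^2\to\R^n$ and $F_3:\R^{2n}\to\R^n$. Writing $F$ as
a dense chain requires carrying $x$ along, and then each layer takes $n(n+1)/2$
second-order calls. As a network it has cut sizes $(a_j,b_j)=(2,n)$, $(n,2)$ and
$(n,n)$. Theorem~\ref{thm:net} gives $n+1$, $3$ and $n(n+1)/2$ second-order calls,
together with two first-order calls to $F_2$.

\section{Conclusion and Outlook}\label{sec:concl}

For nondegenerate dense elementals, two minimum cuts determine how often each
elemental must be called at the highest order. No search over bracketings or
elimination sequences is needed, and the optima of different elementals do not
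conflict. For chains this settles the total cost of the calls at every order
$d\ge2$.

For general networks we have determined the total cost only up to the stated
factor, since we do not know how many of the lower-order calls are necessary.
Known sparsity, different prices for tangents and adjoints, and limits on tape
memory lie outside the model. We have also not analyzed rounding errors. Almost
all seed families of the optimal size are complete, which leaves room to choose
them for good conditioning.

\appendix

\section{Complexity Analysis}\label{app:lb}

We prove Theorem~\ref{thm:net}(i) by the standard kernel argument for linear
queries. For each $j$ choose a matrix $I_j$ with $a_j$ columns such that $L_jI_j$
is injective. Choose a matrix $P_j$ with $b_j$ rows such that $P_jR_j$ is
surjective. For a symmetric $d$-linear map $D_j$ from $\R^{b_j}$ to $\R^{a_j}$, add
\[
v\mapsto\tfrac1{d!}\,I_jD_j(P_jv,\dots,P_jv)
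\]
to $F_j$. No derivative of order below $d$ changes, so the elementals remain
nondegenerate. The tensor $F^{(d)}$ changes by
\[
\sum_j L_jI_jD_j(P_jR_j\,\cdot\,,\dots,P_jR_j\,\cdot\,),
\]
which is injective in each $D_j$ when the others are fixed.

Fix $j$. Only calls of order $d$ to $F_j$ depend on $D_j$. By
Equation~\eqref{eq:top}, a tangent call reveals at most $a_j$ linear functionals of
$D_j$, and an adjoint call reveals at most $b_j$. The space of all $D_j$ has
dimension $a_jN(b_j,d)$. So the functionals have a nonzero common kernel as long
as the number of calls is below
\[
\frac{a_jN(b_j,d)}{\max(a_j,b_j)}=\frac{\min(a_j,b_j)}{b_j}\,N(b_j,d).
\]
If $d=2$ and $a_j=1$, the same holds for fewer than $b_j$ calls. Choose a linear
form $\lambda\ne0$ that vanishes on $P_ju_1$ for the first direction $u_1$ of every
call. Then $\lambda\otimes\lambda$ lies in the kernel. In all cases, fewer than
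$T_d(a_j,b_j)$ calls leave a nonzero kernel.

If a deterministic algorithm stops that early, perturb the instance by a nonzero
element of the kernel. All answers stay the same while $F^{(d)}$ changes. So the
algorithm is not correct.

For a randomized algorithm take the $D_j$ to be independent standard Gaussians.
Condition on its random choices and on all $D_i$ with $i\ne j$. Stop it before its
$T_d(a_j,b_j)$-th call of order $d$ to $F_j$. By induction over the calls, $D_j$ is
conditionally a nondegenerate Gaussian on the affine space consistent with the
answers. This space has positive dimension, so any result returned by then is
correct with probability zero. A union bound over $j$ finishes the proof. \qed

\section{Exceptional Cases}\label{app:exc}

We complete the proof of Lemma~\ref{lem:scalar}. Among the four exceptions only
$(n,d)=(4,4)$ has $r<n$.

\paragraph*{The cases $d=4$ and $n=3,4,5$} Here $t=k+1=N(n,2)-1$. General points
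$u_1,\dots,u_t$ lie on a unique quadric, and its bilinear form $Q$ is
nondegenerate. The nonzero symmetric form
\[
D(a,b,c,e)=Q(a,b)Q(c,e)+Q(a,c)Q(b,e)+Q(a,e)Q(b,c)
\]
vanishes on $\sum_su_s^3V$. This space has dimension $N-1$ and thus equals
$\ker D$. As $nt\ge N$, there is a nontrivial relation $\sum_su_s^3\ell_s=0$.
Renumber so that $\ell_1\ne0$. Consider
\[
D(u_1,v,v,\ell_1)=2Q(u_1,v)Q(v,\ell_1)+Q(u_1,\ell_1)Q(v,v)
\]
as a quadratic form in $v$. The first term has rank one or two. The second has
rank zero or $n\ge3$. So the sum is nonzero for some $v$, which we fix.

Put $f_1=u_1(u_1+\tau v)(u_1-\tau v)$ and $f_s=u_s^3$ for $s>1$. Then
\[
\sum_sf_s\ell_s=-\tau^2u_1v^2\ell_1 .
\]
For $\tau\ne0$ the space $\sum_sf_sV$ thus contains the fixed vector
$u_1v^2\ell_1\notin\ker D$. It also contains $N-1$ vectors that tend to a basis of
$\ker D$ as $\tau\to0$. Hence it equals $S_4$ for small $\tau\ne0$. By
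Equation~\eqref{eq:AH} and continuity, the sum over $s\le k$ has dimension $nk$.
The last product is a power, as required.

\paragraph*{The case $d=3$ and $n=5$} Here $N=35$, so we need a complete family of
seven products. Take
\[
e_1^2,\ \dots,\ e_5^2,\qquad (e_1+\dots+e_5)^2,\qquad
(e_1-e_2+e_3)(e_3+e_4-e_5),
\]
and let them annihilate a scalar form $D$. By the first five, only entries with
three distinct indices can be nonzero. Denote such an entry by $y_{il}$, where $i$
and $l$ are the two missing indices.

The sixth product says that, for each $i$, the entries whose subscript avoids $i$
sum to zero. Summing over $i$ shows that all ten entries sum to zero. Hence
\begin{equation}\label{eq:deg}
\sum_{l\ne i}y_{il}=0\qquad(i=1,\dots,5).
\end{equation}
The seventh product gives
\begin{align*}
-y_{45}-y_{35}+y_{34}+y_{25}-y_{24}&=0,\\
y_{45}+y_{35}-y_{34}+y_{15}-y_{14}&=0,\\
y_{25}-y_{24}-y_{15}+y_{14}&=0,\\
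y_{25}-y_{23}-y_{15}+y_{13}-y_{12}&=0,\\
y_{24}+y_{23}-y_{14}-y_{13}+y_{12}&=0 .
\end{align*}
The sum of the first two equations, the third, and the sum of the last two show
that $y_{14}$, $y_{15}$, $y_{24}$ and $y_{25}$ have a common value $z$.
Equation~\eqref{eq:deg} then gives $y_{13}=y_{23}$ and $y_{34}=y_{35}$. So
$y_{12}=0$ and $y_{45}=0$ by the fifth and second equations. By
Equation~\eqref{eq:deg} for $i\ne3$, the four entries with subscript $3$ equal
$-2z$. For $i=3$ it gives $z=0$. Thus $D=0$. \qed

\end{document}
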